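# An Elementary Proof of Approximate Recovery of Positive Point Sources from Coarsely Sampled Thermal Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Flinth and Hashemi that TV-minimization approximately locates a positive heat source in the central part of a sampling grid, with or without noise. The proof compares the true and the recovered field at a single sensor, and needs neither convex duality nor Fourier approximation. In the noiseless case, it lowers the sample count from quadratic to logarithmic in the inverse amplitude. We also show that two details of the printed theorem fail for large times if its implied constant is absolute, and that it holds verbatim if the constant may depend on the time horizon.**

***Index Terms*—TV-minimization, Super-resolution, Thermal field, Soft recovery.**

## I. Introduction

Locating heat sources from a few temperature readings is a basic task in the monitoring of processors, crops and the environment. For point-like sources, a natural method is to minimize the total variation (TV) norm among measures that explain the data [4]. We first recall the guarantees closest to ours.

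In [5], [6], the authors prove exact recovery from samples of a Gaussian convolution in one and two dimensions, provided that the sources are separated and have samples nearby. Separation is dropped in [7], [8], where the search is restricted to nonnegative measures. In particular, $(2s+1)^2$ samples then determine $s$ sources in a square [8]. All of these works construct dual certificates.

Flinth and Hashemi [1] prove a different kind of statement: for a fine enough grid, every minimizer has a support point near a given source, whatever the number and positions of the other sources. The only proof we know of is in their extended paper [2]. It embeds the measures in a Hilbert space of distributions and applies the soft recovery theorem of [3], which rests on infinite-dimensional convex duality. It then extends that theorem to noisy data, and builds a certificate by approximating an off-grid Gaussian with on-grid ones through Fourier series.

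In this work, we show that all of these steps can be omitted. A sensor close to the source reads a high temperature. A measure of bounded mass can reproduce that reading only if its support comes close to the sensor, and hence to the source. Two ideas are retained from [2], [3]: testing against a Gaussian located near the source, and discarding the other sources by positivity. The simplification is that a single measurement already serves as the test.

Section II contains the theorem and its complete proof. Section III and the Appendix concern only the two large-time details of the statement in [1], and are not used in that proof.

## II. Problem Formulation and Theoretical Guarantees

We keep the setting of [1]. The initial heat distribution is

$$\mu_0=\sum_{i=1}^s c_i^0\delta_{p_i},\qquad p_i\in\mathbb R^2,\quad c_i^0>0,\quad \sum_{i=1}^s c_i^0=1. \tag{1}$$

A finite signed measure $\mu$ on $\mathbb R^2$, with norm $\|\mu\|_{TV}=|\mu|(\mathbb R^2)$, is observed on a set $\mathcal S$ of sensors through

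$$(M\mu)_x=\int G(p-x,t)\,d\mu(p),\qquad G(x,t)=\frac{1}{4\pi t}\,\mathrm e^{-|x|^2/(2t)}.$$

This is the kernel used in [1], [2]. The fundamental solution of $\partial_tu=\Delta u$ is $2G(x,2t)$, and all results transfer to it on replacing $t$ by $2t$ and halving the noise level. The recovery programs are

$$\min\|\mu\|_{TV}\ \text{ subject to }\ M\mu=b, \tag{$\mathcal P_{TV}$}$$

$$\min\|M\mu-b\|_2\ \text{ subject to }\ \|\mu\|_{TV}\le\rho. \tag{$\mathcal P_{TV}^{\rho,e}$}$$

The standing assumptions are also those of [1]:

- The source of interest $p_0:=p_{i_0}$, of amplitude $c:=c_{i_0}^0$, lies in $[-1/2,1/2]^2$.
- The field is sampled at one time $t>0$ on $\mathcal S=\{n/m: n\in\{-m,\dots,m\}^2\}$, which gives $d=(2m+1)^2$ samples.

We abbreviate

$$\theta(\epsilon,\rho)=\frac c2-\frac{6(2\epsilon+\rho-1)}{8\rho}.$$

**Theorem 1 (Main Result).** *Let $t>0$, and suppose that for some integer $k\ge1$,*

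$$m\ge k\max\Big\{1,\ 4\sqrt{t^{-1}\log(4/c)}\Big\}. \tag{2}$$

*If $b=M\mu_0$, every minimizer $\mu_*$ of $(\mathcal P_{TV})$ has a point $p_*\in\operatorname{supp}\mu_*$ with*

$$|p_*-p_0|\le\sqrt{2t\log(2/c)}. \tag{3}$$

*If $b=M\mu_0+e$ with $\|e\|_2\le\epsilon$, if $\rho\ge1$, and if $\theta:=\theta(4\pi t\epsilon/k,\rho)>0$, every minimizer $\mu_*$ of $(\mathcal P_{TV}^{\rho,e})$ has a point $p_*\in\operatorname{supp}\mu_*$ with*

$$|p_*-p_0|\le\sqrt{2t\log(1/\theta)}.$$

Let us compare this with [1, Theorem 1] and [2, Theorem 2.7]. Their parameter $\Lambda$ is fixed in [2] by $t=2\Lambda$. They assume, for an unspecified constant $C$, that

$$m\ge C(1+t^{-1/2})/c. \tag{4}$$

The conclusions in [2] are (3) and, in the noisy case,

$$|p_*-p_0|\le\sqrt{2t\log\big(1/\theta(\epsilon,\rho)\big)}, \tag{5}$$

which is meaningful when $\theta(\epsilon,\rho)>0$. Both follow from Theorem 1.

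**Corollary 2.** *(i) If (4) holds with $C=5$, then (3) holds for every $t>0$. So does (5) when the kernel is normalized to height one, that is, when $M$ is replaced by $4\pi tM$.*

*(ii) If (4) holds with $C=300$ and $m\ge4\pi t$, then (5) holds for $M$ itself.*

The condition $m\ge4\pi t$ in (ii) is automatic for $t\le23$. It is absent from [1], [2], but it is necessary up to a constant factor, since (5) can fail whenever $m\le t$ (Example 1).

The second detail is that [1] prints the noiseless bound as

$$|p_*-p_0|\le\sqrt{4t^{-1}\log(2/c)}. \tag{3$'$}$$

This appears to be a misprint, since [2] proves (3) and the discussion in [1] has the radius grow with time. For $t\le\sqrt2$, (3) implies (3′). No absolute constant $C$ gives (3′) for all $t$ (Example 2). On a bounded time interval $(0,T)$, however, both (3′) and (5) hold verbatim with $C=\max\{300,20T^2\}$ (Appendix).

Theorem 1 also answers the question in [1] of whether the requirement $d\gtrsim s^2$ for $s$ equal amplitudes can be improved. With $k=1$, a grid of $d=O(1+t^{-1}\log(4s))$ samples suffices for (3). So few samples are possible because, as in [1], one recovered point may serve several sources.

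We close the section with the proofs.

*Proof of Theorem 1.* In the noiseless case put $\epsilon=0$ and $\rho=1$, so that $\theta=c/2$. Since $\mu_0$ is feasible for either program,

$$\|\mu_*\|_{TV}\le\rho,\qquad\|M\mu_*-M\mu_0\|_2\le2\epsilon. \tag{6}$$

Write $\ell=\sqrt{\log(4/c)}>1$ and $\epsilon'=4\pi t\epsilon/k$.

*Step 1: Choose a sensor.* Since $k\le m$, the square $p_0+[-\frac k{2m},\frac k{2m})^2$ lies in $[-1,1]^2$ and contains $k^2$ sensors. By (6), one of them, say $x$, satisfies $|(M\mu_*-M\mu_0)_x|\le2\epsilon/k$. By (2),

$$h:=\frac{|x-p_0|}{\sqrt{2t}}\le\frac{k}{2m\sqrt t}\le\frac1{8\ell}.$$

*Step 2: Read it.* All sources are positive and $\mathrm e^{-h^2}\ge1-\frac1{64}$, so $4\pi t(M\mu_0)_x\ge c\,\mathrm e^{-h^2}\ge\frac{11}{12}c$. Using $c\le1\le\rho$, we get

$$\frac1\rho\int\mathrm e^{-|p-x|^2/(2t)}\,d\mu_*(p)\ \ge\ \frac{\frac{11}{12}c-2\epsilon'}{\rho}\ \ge\ \frac{11}{12}c-\frac{2\epsilon'+\rho-1}{\rho}\ =\ \frac c4+\frac43\theta.$$

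In particular $\mu_*\ne0$. Let $p_*$ be a point of the closed set $\operatorname{supp}\mu_*$ nearest to $x$, and put $r=|p_*-x|/\sqrt{2t}$. Since $\|\mu_*\|_{TV}\le\rho$, the left-hand side is at most $\mathrm e^{-r^2}$. Hence $r\le\ell$ and $r^2\le\log\frac3{4\theta}$.

*Step 3: Return to the source.* By the triangle inequality,

$$\frac{|p_*-p_0|^2}{2t}\le r^2+2rh+h^2\le\log\frac3{4\theta}+\frac14+\frac1{64}\le\log\frac1\theta,$$

because $\frac{17}{64}<0.28<\log\frac43$. ∎

*Proof of Corollary 2.* We have $\ell^2\le4/(\mathrm ec)$, so $4\ell\le5/c$. Thus (4) with $C=5$ gives (2) with $k=1$. Noise of size $\epsilon$ for $4\pi tM$ is noise of size $\epsilon/(4\pi t)$ for $M$, and (i) follows.

For (ii), take $k=\lceil4\pi t\rceil\le m$. Then (2) holds, because

$$\frac{4k\ell}{\sqrt t}\le\frac{4\ell}{\sqrt t}+16\pi\ell\sqrt t\le\Big(\frac{4\ell}{\sqrt t}+32\pi\ell^2\Big)+2\pi t\le\frac m2+\frac m2.$$

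Finally, $\theta(4\pi t\epsilon/k,\rho)\ge\theta(\epsilon,\rho)$. ∎

## III. Examples

For fixed $C$ and $c$, any $m\ge2C/c$ satisfies (4) for all $t\ge1$. The following examples therefore show that neither (5) nor (3′) follows from (4) with an absolute constant.

**Example 1 (The bound (5) fails for $m\le t$).** Let $\mu_0=c\delta_0+(1-c)\delta_q$. If $m\le t$, then

$$\|M\delta_0\|_2\le\frac{2m+1}{4\pi t}\le\frac3{4\pi}<\frac13.$$

For $|q|$ large enough, we thus have $\epsilon:=\|M\mu_0\|_2<c/3$, that is, $\theta(\epsilon,1)>0$. Take $\rho=1$ and $e=-M\mu_0$. Then $b=0$, and $\mu_*=0$ is a minimizer with empty support.

**Example 2 (The bound (3′) fails for fixed $m$ and large $t$).** We construct one data vector that is consistent with a source of amplitude $c=1/2$ at every point of $[-1/2,1/2]^2$.

Put $q=p/\sqrt t$ and $\tau=1/(m\sqrt t)$. The functions $G(p-n/m,t)$ are positive multiples of $\mathrm e^{-|q|^2/2+\tau n\cdot q}$, so they have the same span as

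$$f_{\alpha,t}(q)=\mathrm e^{-|q|^2/2}\prod_{j=1}^2\mathrm e^{-m\tau q_j}\Big(\frac{\mathrm e^{\tau q_j}-1}{\tau}\Big)^{\alpha_j},\qquad\alpha\in\{0,\dots,2m\}^2.$$

As $t\to\infty$, the map $F_t=(1,(f_{\alpha,t})_\alpha)$ converges locally uniformly to $F=(1,(q^\alpha\mathrm e^{-|q|^2/2})_\alpha)$. The components of $F$ are continuous and linearly independent. Hence there are nonzero points $y_0,\dots,y_d$ for which the vectors $F(y_i)$ form a basis of $\mathbb R^{d+1}$.

For $t$ large enough, and all $p_0\in[-1/2,1/2]^2$, we can therefore write

$$F_t(0)-F_t(p_0/\sqrt t)=\sum_{i=0}^dw_iF_t(y_i),\qquad|w_i|<\frac1{d+1}.$$

The first component gives $\sum_iw_i=0$, so

$$\mu_0=\frac12\delta_{p_0}+\frac12\sum_{i=0}^d\Big(\frac1{d+1}+w_i\Big)\delta_{\sqrt t\,y_i}$$

has the form (1). By construction, $\int F_t(p/\sqrt t)\,d\mu_0(p)$ does not depend on $p_0$. Hence neither does $b=M\mu_0$.

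We now use the representer theorem [9]: a feasible problem $(\mathcal P_{TV})$ with $d$ real continuous measurement functions vanishing at infinity has a minimizer supported on at most $d$ points. If (3′) held, the discs of radius $\sqrt{4t^{-1}\log2}$ about these points would cover $[-1/2,1/2]^2$. Comparing areas rules this out for $t>4\pi d\log2$.

## IV. Conclusion

The recovery guarantee of Flinth and Hashemi follows from positivity, the bound on the mass and one well-chosen sample. Optimality enters only through (6), so the guarantee applies to any method whose output satisfies these two inequalities. As in [1], it makes no claim about the recovered amplitudes or about spurious support points.

## Appendix: The Printed Radius on a Bounded Time Interval

The following result is needed only for the literal reading (3′) with $t>\sqrt2$. Its proof repeats Step 2 with a narrower test function, made from the classical Fejér kernel in its Chebyshev form.

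**Proposition 3.** *Let $t\ge1$, $m\ge1$ and $b=M\mu_0$. Every minimizer $\mu_*$ of $(\mathcal P_{TV})$ has a support point $p_*$ with $|p_*-p_0|^2\le53t/(mc)$.*

*Proof.* Let $N\in\{m,m+1\}$ be odd, so that $N\le m^2$. Let $P_N$ be the Chebyshev polynomial of the first kind of degree $N$. With $\sigma=2m\sqrt t$, set

$$z(y)=\frac{\sigma\sinh(y/\sigma)}{4\sqrt N},\qquad Q(y)=\Big(\frac{P_N(z(y))}{Nz(y)}\Big)^2,\qquad Q(0)=1.$$

The inequalities $|a|\le|\sinh a|\le|a|\mathrm e^{a^2/6}$ and $a\le\mathrm e^{a/2}$, together with $\sigma^2\ge4N$, give

$$\frac{y^2}{4N}\le4z^2\le\frac{y^2}{4N}\,\mathrm e^{y^2/(12N)}\le\mathrm e^{y^2/(4N)}.$$

Since $N$ is odd, $|P_N(\sin\phi)|=|\sin N\phi|$, so $|P_N(z)|\le\min\{1,N|z|\}$ for $|z|\le1$. Since $P_N(\cosh\phi)=\cosh N\phi$, we have $|P_N(z)|\le(2|z|)^N$ for $|z|\ge1$. Thus

$$0\le Q(y)\le\min\Big\{1,\frac{16}{Ny^2}\Big\}\,\mathrm e^{y^2/4}. \tag{7}$$

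Put $v=(p-p_0)/\sqrt t$ and

$$g(p)=\mathrm e^{(|p_0|^2-|p|^2)/(2t)}\,Q(v_1)Q(v_2).$$

The function $Q$ is a polynomial of degree $N-1\le m$ in $z^2$, and hence in $\cosh(2y/\sigma)$. So $g$ is a linear combination of the functions $\mathrm e^{-|p|^2/(2t)+n\cdot p/(mt)}$ with $n\in\{-m,\dots,m\}^2$. These are multiples of the measurement functions. As $g\ge0$ and $g(p_0)=1$, it follows that

$$\int g\,d\mu_*=\int g\,d\mu_0\ge c.$$

On the other hand,

$$\frac{|p_0|^2-|p|^2}{2t}=-\frac{|v|^2}2-\frac{v\cdot p_0}{\sqrt t}\le-\frac{|v|^2}4+\frac{|p_0|^2}t\le-\frac{|v|^2}4+\frac12.$$

With (7) and $\max_jv_j^2\ge|v|^2/2$, this gives

$$g(p)\le\frac{32\sqrt{\mathrm e}}{N|v|^2}\le\frac{53t}{m|p-p_0|^2}\qquad(p\ne p_0).$$

Since $\|\mu_*\|_{TV}\le1$, a support point nearest to $p_0$ satisfies the claim. ∎

Now let $t<T$ and assume (4) with $C=\max\{300,20T^2\}$. Then $m\ge4\pi t$, so Corollary 2 gives (3) and (5), and hence (3′) if $t\le\sqrt2$. If $t>\sqrt2$, then $mc\ge20t^2$, and Proposition 3 gives $|p_*-p_0|^2\le2.65/t\le4t^{-1}\log(2/c)$. This proves [1, Theorem 1] as printed, with a constant depending only on $T$.

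## References

[1] A. Flinth and A. Hashemi, "Approximate recovery of initial point-like and instantaneous sources from coarsely sampled thermal fields via infinite-dimensional compressed sensing," in *Proc. European Signal Processing Conference (EUSIPCO)*, 2018.

[2] A. Flinth and A. Hashemi, "Thermal source localization through infinite-dimensional compressed sensing," arXiv:1710.02016, 2017.

[3] A. Flinth, "Soft recovery with general atomic norms," arXiv:1705.04179, 2017.

[4] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, no. 6, pp. 906–956, 2014.

[5] B. Bernstein and C. Fernandez-Granda, "Deconvolution of point sources: A sampling theorem and robustness guarantees," arXiv:1707.00808, 2017.

[6] J. McDonald, B. Bernstein, and C. Fernandez-Granda, "A sampling theorem for deconvolution in two dimensions," arXiv:2003.13784, 2020.

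[7] A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, "Sparse non-negative super-resolution – simplified and stabilised," arXiv:1804.01490, 2018.

[8] A. Eftekhari, T. Bendory, and G. Tang, "Stable super-resolution of images: A theoretical study," arXiv:1805.09513, 2018.

[9] A. Flinth and P. Weiss, "Exact solutions of infinite dimensional total-variation regularized problems," arXiv:1708.02157, 2017.
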